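# A bounded-storage decomposition method for dual block-angular linear programs with expected oracle complexity polynomial in the number of block cuts

Claude

*Autonomous unpublished manuscript*

We give a randomized decomposition method that solves a dual block-angular linear program with $N$ linking variables exactly, in real arithmetic. We assume that the block value functions are finite, that each block answers a query by a fixed rule with one of finitely many cuts, and that a simplex containing a solution is known. The method stores $O(N^{14})$ numbers, however many blocks and cuts there are. If the blocks have $M$ cuts in all, the expected number of block solves is bounded by a polynomial in $N$ and $M$, independently of the numerical data. The arithmetic work of the coordinator is not polynomial in $N$.

## 1. Introduction

We consider the linear program

$$\text{minimize } \sum_{i=1}^n\langle c^i,z^i\rangle\quad\text{subject to}\quad A_iz^i+B_ix\le b^i,\quad i=1,\dots,n, \tag{1.1}$$

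whose blocks are linked only through $x\in R^N$. Eliminating the block variables leaves the problem of minimizing $f=f_1+\dots+f_n$, where

$$f_i(x)=\min\{\langle c^i,z^i\rangle : A_iz^i\le b^i-B_ix\}. \tag{1.2}$$

Two assumptions are in force throughout.

**(A1)** Each $f_i$ is finite. A *block solve* at $x$ returns a *cut*, that is, an affine function $h\le f_i$ with $h(x)=f_i(x)$. The cut depends only on $i$ and $x$, and belongs to a finite set $H_i$ that is unknown to the method.

**(A2)** A simplex $X\subset R^N$ containing a minimizer of $f$ is given.

We put $M=|H_1|+\dots+|H_n|$. Assumption (A1) is the one under which Kiwiel [14] proves finite termination. It holds when a fixed simplex routine is applied to (1.2). A bound such as (A2) is needed for any estimate independent of the data, because the answers for $\max\{-x,x-2a\}$ at points $x<a$ do not depend on $a$.

If every cut is kept, the multicut method [2] stops after $O(M)$ iterations, but it may have to store all $M$ cuts. The methods of Kiwiel [14] and Ruszczyński [18] delete cuts and still terminate, with storage bounded in terms of $N$ and $n$. Their proofs, like that for the limited-memory Kelley method [20], rest on the finiteness of the number of possible models and give no polynomial bound. Wolfe's closely related minimum-norm method is in fact exponential [10]. This raises the question of whether bounding the storage must cost exponentially many block solves.

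We show that it need not. *Under (A1) and (A2), a randomized method finds an exact minimizer while storing $O(N^{14})$ numbers, and its expected number of block solves is polynomial in $N$ and $M$.* The storage depends on neither $n$ nor $M$. Here $M$ is the sum of the numbers of cuts of the blocks, whereas $f$ itself may have exponentially many pieces. For example, $\sum_j|x_j|$ has $M=2N$ and $2^N$ pieces. The number $M$ may be exponential in the size of a block, but $\Omega(M)$ block solves can be necessary even with unlimited storage (Remark 3.3).

We start from the idea of [14] of forming $n$ models, each of which keeps one block exact. Given affine minorants $\lambda_i\le f_i$, we minimize the maximum of such models,

$$\varphi(x)=\max_{1\le i\le n}\Big\{f_i(x)+\sum_{j\ne i}\lambda_j(x)\Big\}. \tag{1.3}$$

This function has at most $M$ pieces. Two difficulties remain. First, the $n$ functions $\lambda_i$ must be improved without being stored. We generate all of them from one vector and one square matrix of order $N+1$. Second, $\varphi$ must be minimized while almost all of its pieces are forgotten. We do this by moving the search into regions where few forgotten pieces can return.

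To our knowledge, earlier polynomial bounds need something that is not available here.

- Centre-based cutting plane methods [19] and the exact oracle method of [8] have bounds that involve an accuracy, a bit length or a condition number.
- Sampling and streaming methods [1, 5, 6] need access to the list of constraints. So do the recent strongly polynomial algorithms for linear programming; see [15] and the work of OpenAI cited there.
- Parametric search [7] simulates the block algorithms, and its exponent grows with $N$.

Memory lower bounds such as [3] concern approximate solutions and less than quadratic memory.

Several of our tools are borrowed. The update of the $\lambda_i$ is a form of following the perturbed leader [12], with a perturbation that accumulates as in [9]. Finite termination through exact local minimization appears in [11]. Section 4 uses Clarkson's reweighting [6], Megiddo's hyperplane tests [16], Meiser's point location [17], and Kalai's device of interrupting a run once it has met many constraints [13].

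Section 2 states the method and Section 3 bounds its work. Section 4 solves the subproblems in bounded storage, and Section 5 concludes.

We write $d=N+1$, $\bar x=(x,1)\in R^d$ and $f^*=\min f$. An affine function $h$ on $R^N$ is identified with the linear function on $R^d$ satisfying $h(\bar x)=h(x)$, and with its coefficient vector. The Euclidean norm is $|\cdot|$. The method uses exact arithmetic, comparisons and uniformly random integers. Each real value or counter counts as one stored number. The workspace of the block solver is not counted.

## 2. The method

If $s=\tau\bar x$ with $\tau>0$ and $x\in X$, let $h_i[s]$ be the cut returned by block $i$ at $x$. Let $h_i[0]$ be its cut at a fixed point of $X$.

ALGORITHM 2.1.

STEP 0 (INITIALIZATION). Choose $x^1\in X$, an integer $\mu\ge 8$ and a prime $P\in[\mu^9,2\mu^9]$. Put $\eta=1/\mu$, $s=0\in R^d$, $W=0\in R^{d\times d}$ and $k=1$.

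STEP 1 (LINEARIZATION). Draw $a,a'$ independently and uniformly from $\{0,\dots,P-1\}^d$. Put $\omega^j=((a+ja')\bmod P)/P$. For each block $i$ consider the list

$$h_i[s+W\omega^j],\qquad j=0,\dots,P-1. \tag{2.1}$$

Retain the entries that occur at least $\eta^2P$ times in this list, or all entries if there are no such. Define $\lambda_i$ as the average of the retained entries, counted with multiplicity.

STEP 2 (TRIAL POINT). Find a minimizer $y$ of (1.3) over $X$.

STEP 3 (DESCENT AND STOPPING TESTS). Put $x^{k+1}=y$ if $f(y)<f(x^k)$, and $x^{k+1}=x^k$ otherwise. If $f(y)=\varphi(y)$, stop.

STEP 4 (UPDATING). Put $e=f(y)-\sum_i\lambda_i(y)$ and $v=\bar y/e$. Find $\pi\in R^d$ and $\beta\ge0$ such that

$$W\pi=\beta v,\qquad \|\pi\|_1=\eta. \tag{2.2}$$

Replace $s$ by $s+v$, $W$ by $W+v\pi^T$ and $k$ by $k+1$. Return to Step 1.

We check that the steps are well defined. Since $\sum_i\lambda_i\le\varphi\le f$, the point $x^{k+1}$ is optimal when the algorithm stops, and $e>0$ when it does not. The system $W\pi=\beta v$ has $d$ equations and $d+1$ unknowns, so it has a nonzero solution. In that solution $\pi\ne0$, because $v\ne0$. Scaling and a possible change of sign give (2.2).

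Let $\Omega=\{0,1/P,\dots,(P-1)/P\}^d$ and $S(\omega)=s+W\omega$. Step 4 changes $S(\omega)$ to

$$S^+(\omega)=S(\omega)+\xi(\omega)v,\qquad \xi(\omega)=1+\langle\pi,\omega\rangle\in[1-\eta,1+\eta]. \tag{2.3}$$

Thus every $S(\omega)$ is a nonnegative combination of vectors $\bar y$ with $y\in X$, and (2.1) makes sense.

Neither the lists nor the functions $\lambda_i$ are stored. Whenever $\lambda_i$ is needed, it is recomputed from $s,W,a,a'$ by a double loop over (2.1), which takes $O(P^2)$ block solves. The function $\varphi$ is the maximum of the at most $M$ affine functions

$$h+\sum_{j\ne i}\lambda_j,\qquad h\in H_i,\quad i=1,\dots,n.$$

One that attains the maximum at a given point is therefore found with $O(nP^2)$ block solves. Apart from the procedure used at Step 2, the algorithm stores $O(d^2)$ numbers.

The sequence $\{x^k\}$ merely records the best point found. It gives descent in the sense of [14] and plays no part in the analysis.

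## 3. Convergence

The *complete method* runs Algorithm 2.1 for $\mu=8,16,32,\dots$. Each run starts from the best point found so far and is abandoned after $d^2\mu^{31}$ iterations. Step 2 is carried out by the procedure of Theorem 4.1. No knowledge of $M$ is required.

THEOREM 3.1. *Under (A1) and (A2), the complete method stops with probability one, and it stops only at a minimizer of $f$. It never stores more than $O(N^{14})$ numbers. Its expected number of block solves is $O(N^8M^{52})$. The implied constants are absolute.*

We have not tried to reduce the exponents. The main step is a bound on the number of iterations.

PROPOSITION 3.2. *Assume (A1), (A2) and $\mu\ge6M$. Whichever minimizers are chosen at Step 2, Algorithm 2.1 stops within $T=d^2\mu^{31}$ iterations with probability at least $1-\eta$.*

Proof. We regard the sets $H_i$ as disjoint. Note that $n\le M\le 1/(6\eta)$.

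(i) *The sample.* Fix an iteration. For $h\in H_i$, let $p_h$ be the fraction of $\omega\in\Omega$ with $h_i[S(\omega)]=h$. Let $\hat p_h$ be the relative frequency of $h$ in (2.1), and $q_h$ its weight in $\lambda_i$. Call the iteration *accurate* if $|\hat p_h-p_h|\le\eta^3/2$ for all $h$.

Since $P$ is prime, the points $\omega^j$ are uniform on $\Omega$ and pairwise independent. By Chebyshev's inequality, the probability of inaccuracy, given the past, is at most

$$\sum_h\frac{4p_h}{P\eta^6}\le 4n\eta^3\le\eta^2. \tag{3.1}$$

The cuts of one block with $\hat p_h<\eta^2$ have total frequency at most $M\eta^2\le\eta/6$. Hence exactly the other cuts are retained, and they satisfy $q_h\ge\hat p_h\ge\eta^2$ and $\hat p_h\ge(1-\eta/6)q_h$. In an accurate iteration they also satisfy $p_h\ge(1-\eta/2)\hat p_h$. In that case

$$p_h\ge(1-\eta)q_h\quad\text{for all } h. \tag{3.2}$$

(ii) *A potential.* Suppose that the iteration does not stop. For $h\in H_i$ put $\rho_h=(f_i(y)-h(y))/e\ge0$. Then

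$$\sum_hq_h\rho_h=1,\qquad\text{and so}\quad\rho_h\le\mu^2\ \text{ for retained } h. \tag{3.3}$$

The largest of the errors $f_i(y)-\lambda_i(y)$ is at least $e/n$. Therefore $f^*\ge\varphi(y)\ge f(y)-e+e/n$, which gives

$$0\le (f(y)-f^*)/e\le1-1/n\le1-6\eta. \tag{3.4}$$

Define

$$F(s)=\sum_i\max_{h\in H_i}h(s)-f^*s_d,$$

and let $\Phi$ be the mean of $F(S(\omega))$ over $\Omega$. Initially $\Phi=0$. We always have $\Phi\ge0$, since $F(\tau\bar x)=\tau(f(x)-f^*)$ for $\tau\ge 0$.

For a given $\omega$ write $h_i=h_i[S(\omega)]$ and $h_i^+=h_i[S^+(\omega)]$. These cuts attain the maxima in $F$ at $S(\omega)$ and $S^+(\omega)$, respectively. By (2.3) and (3.4),

$$\begin{aligned}F(S^+(\omega))-F(S(\omega))&\le\xi(\omega)\Big(\sum_ih_i^+(v)-f^*v_d\Big)\\&=\xi(\omega)\Big(\frac{f(y)-f^*}{e}-\sum_i\rho_{h_i^+}\Big)\\&\le1-5\eta-(1-\eta)\sum_i\rho_{h_i^+}.\end{aligned} \tag{3.5}$$

In particular, no iteration increases $\Phi$ by more than 1.

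(iii) *Exceptional iterations.* Call a nonfinal iteration *exceptional* if some difference $\ell=h'-h$ of two cuts of one block satisfies

$$\ell(v)>\eta^2\quad\text{and}\quad\|W^T\ell\|_\infty\le2P\mu^2. \tag{3.6}$$

By (2.2), Step 4 always increases $|W^T\ell|^2$ by

$$(2\beta+|\pi|^2)\,\ell(v)^2\ \ge\ \eta^2\ell(v)^2/d.$$

When (3.6) holds, the increase is at least $\eta^6/d$, and the value before the increase is at most $16d\mu^{22}$. So each pair $(h,h')$ satisfies (3.6) at most $17d^2\mu^{28}$ times. There are at most $M^2\le\mu^2/36$ pairs. Hence at most $\eta T/2$ iterations are exceptional.

(iv) *The remaining iterations.* Suppose that a nonfinal iteration is accurate and not exceptional. Put $\tilde\rho_h=\rho_h$ for retained $h$ and $\tilde\rho_h=0$ otherwise. Let

$$\Lambda(\omega)=\sum_i\max\{0,\ \tilde\rho_{h_i}-\rho_{h_i^+}\}.$$

Consider a term of this sum that exceeds $\eta^2$, with $h_i=h$ and $h_i^+=h'$. Then $h$ is retained, and $\ell=h'-h$ satisfies

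$$\eta^2<\ell(v)=\rho_h-\rho_{h'}\le\mu^2.$$

The maximizing properties of $h$ and $h'$ give $\ell(S(\omega))\le0\le\ell(S^+(\omega))$. By (2.3),

$$-2\mu^2\le\ell(S(\omega))\le0. \tag{3.7}$$

Since (3.6) fails, some coordinate of $W^T\ell$ exceeds $2P\mu^2$ in modulus. With the other coordinates of $\omega$ fixed, at most one of the $P$ values of this coordinate satisfies (3.7). So each pair $(h,h')$ produces such a term on at most the fraction $1/P$ of $\Omega$. The mean of $\Lambda$ is therefore at most

$$n\eta^2+M^2\mu^2/P\le\eta.$$

By (3.2) and (3.3), the mean of $\sum_i\tilde\rho_{h_i}$ is $\sum_hp_h\tilde\rho_h\ge1-\eta$. Hence the mean of $\sum_i\rho_{h_i^+}$ is at least $1-2\eta$. By (3.5), $\Phi$ decreases by at least $2\eta$.

(v) *Counting.* Let $Y$ be the number of inaccurate iterations among the first $T$, or among all iterations if the algorithm stops earlier. If it does not stop within $T$ iterations, then (ii)–(iv) give

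$$0\le\Phi\le-2\eta T+(1+2\eta)(\eta T/2+Y).$$

As $\eta\le1/6$, this forces $Y\ge\eta T$. By (3.1), the expectation of $Y$ is at most $\eta^2T$. Markov's inequality finishes the proof. ■

Proof of Theorem 3.1. Optimality at termination was shown in Section 2. The storage bound follows from Section 2 and Theorem 4.1. By that theorem, Step 2 takes an expected $O(d^6M^2)$ evaluations of $\varphi$, whatever the past. Each evaluation takes $O(n\mu^{18})$ block solves. So the run with parameter $\mu$ has expected cost $O(d^8M^3\mu^{49})$.

Let $\mu_0\le12M$ be the first parameter with $\mu_0\ge6M$. The earlier runs cost $O(d^8M^{52})$ in all. By Proposition 3.2, the run with parameter $2^j\mu_0$ is reached with probability at most $2^{-j(j-1)/2}$. The series $\sum_j2^{49j-j(j-1)/2}$ converges, which gives the stated expectation and hence termination with probability one. ■

REMARK 3.3. Any exact method that uses only block solves needs $\Omega(M)$ of them in expectation on some instance, even for $N=n=1$. The following nested-interval argument is standard.

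Let $I_0=X=[0,1]$. For $j=1,\dots,m$, divide $I_{j-1}$ into $4m$ equal intervals, choose one of them, $J_j$, at random, and let $I_j$ be its middle third. Take

$$f(x)=\max_{1\le j\le m}\epsilon^j\operatorname{dist}(x,I_j),$$

where $\epsilon>0$ is smaller than the length of $I_m$. This function has at most $2m+1$ pieces, and its set of minimizers is $I_m$. With ties broken by the least index, the answer at a point outside $J_j$ depends only on $I_1,\dots,I_j$.

Treat the output as one more query. As long as the $t$-th query misses $J_t$ for all $t<j$, the $j$-th query is determined by $I_1,\dots,I_{j-1}$ and the method's random choices. So the first hit occurs at query $j$ with probability at most $2/(4m)$. Thus at least $m$ block solves are needed with probability at least $1/2$.

## 4. Solving the subproblems

In this section $\varphi$ is the maximum of any family $G$ of at most $M$ affine functions. An *evaluation* at $x\in X$ returns a member of $G$ that attains the maximum at $x$.

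THEOREM 4.1. *There is a randomized procedure that, without knowing $G$ or $M$, finds an exact minimizer of $\varphi$ over a given simplex $X$. It stores $O(d^{14})$ numbers and uses an expected $O(d^6M^2)$ evaluations.*

We construct recursive calls that either settle a region or meet many distinct cuts. Since there are only $M$ cuts, a sufficiently long call is unlikely to leave its region unsettled.

**Certificates.** We work with points $w=(x,u)\in R^d$. Such a point *satisfies* the cut $h\in G$ if $h(x)\le u$, and otherwise *violates* it. Let $\bar\varphi$ be the least value of $\varphi$ found so far, and put

$$Z=\{(x,u):\varphi(x)\le u<\bar\varphi\}.$$

A *halfspace* is a set $\{\psi\le0\}$ or $\{\psi<0\}$ with $\psi$ affine, possibly constant. It is *valid* if it contains $Z$. Every cut defines a valid halfspace. Valid halfspaces stay valid, because $Z$ only shrinks. A *certificate* for a polytope $K$ is a valid halfspace disjoint from $K$.

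One initial evaluation, returning $h_0$ at $x_0$, gives the polytope

$$K_0=X\times[\min_Xh_0,\ \varphi(x_0)].$$

It has at most $2d$ vertices and $d+2$ facets, and it contains every optimal pair $(x,\varphi(x))$. A certificate for $K_0$ therefore proves that the best point found is optimal.

LEMMA 4.2. *Let $K$ be a polytope, and let $Q$ be the intersection of a finite list of valid halfspaces.*

*(a) If $K\cap Q=\emptyset$, a certificate for $K$ can be computed from the list.*

*(b) If $\emptyset\ne K\cap Q\subset\Delta$ for a simplex $\Delta$, one can compute at most $2d+1$ valid halfspaces whose intersection $Q'$ satisfies $K\cap Q'\subset\Delta$.*

Proof. (a) Motzkin's transposition theorem gives a nonnegative combination $\psi$ of the listed affine functions with one of two properties. Either $\psi>0$ on $K$, or $\psi\ge0$ on $K$ and some strict inequality has a positive multiplier. Take $\{\psi\le0\}$ in the first case and $\{\psi<0\}$ in the second.

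(b) Describe $\Delta$, which may have lower dimension, by at most $2d+1$ inequalities $\chi\le0$. As $K\cap Q$ is nonempty, its closure is obtained by making all inequalities weak. Each $\chi\le0$ holds on that closure. By Farkas' lemma, $\chi\le\psi$ on $K$ for some nonnegative combination $\psi$ of the listed functions. Take these halfspaces $\{\psi\le0\}$. ■

The next lemma is the point location step of [17].

LEMMA 4.3. *Let $C$ be a nonempty polytope with at most $t$ facets. One can name successively at most $t\dim C$ hyperplanes, none containing $C$, with the following property. After being told a closed side of each, one can produce a simplex in $C$ that contains all points of $C$ on the given sides.*

Proof. We use induction on $\dim C$; a point needs no hyperplane. Choose a vertex $p$. Write the inequalities of the facets not containing $p$ as $g_j\le1$, with $g_j$ affine and $g_j(p)=0$.

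Compare the $g_j$ in turn with the current largest one, using hyperplanes $\{g_i=g_j\}$. Distinct facets give different functions on $C$, so none of these hyperplanes contains $C$. After fewer than $t$ comparisons we have an index $i$ such that $g_i=\max_jg_j$ on the remaining part of $C$. A ray from $p$ through another point of that part leaves $C$ through the facet $C_i=C\cap\{g_i=1\}$. So the remaining part lies in $\operatorname{conv}(\{p\}\cup C_i)$.

Apply the induction hypothesis to $C_i$. Extend each affine function that it tests from the affine hull of $C_i$ to $R^d$, so that it vanishes at $p$. The sign of the extension is constant along open rays from $p$. The convex hull of $p$ and the simplex found in $C_i$ is as required. ■

**Samples and parameters.** We use the $\varepsilon$-net theorem in the following form [4]. Take a probability distribution on a finite set and a family of subsets of Vapnik–Chervonenkis dimension at most $d+1$. Then an independent sample of size at least

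$$\max\Big\{\frac4\varepsilon\log_2\frac2\delta,\ \frac{8(d+1)}\varepsilon\log_2\frac{13}\varepsilon\Big\} \tag{4.1}$$

meets every member of probability greater than $\varepsilon$, except with probability at most $\delta$. The theorem applies to the subsets that halfspaces cut from a set of points of $R^d$. It also applies to the sets of entries of a list of cuts that are violated by a point.

In particular, put $\nu=\lceil16(d+1)^2\log_2(26(d+1))\rceil$. Every finite weighted subset of $R^d$ has a subset of at most $\nu$ points that meets every halfspace holding more than $1/(2d+2)$ of the weight. We call such a subset a *net*.

Let

$$L=6d,\qquad \sigma=\frac1{4L},\qquad \kappa_0=cd^3,\qquad r=\kappa_0^3,\qquad \varepsilon=\frac{\sigma}{\kappa_0\nu}.$$

Here $c\ge3^6$ is an absolute integer constant, large enough that $r$ is at least (4.1) for $\delta=2^{-8L}$, and that

$$6(d+1)(2d+1)\ln(\nu+\kappa_0r)+2\le\kappa_0, \tag{4.2}$$

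$$3d(r+d+2)\le\kappa_0^4, \tag{4.3}$$

$$\kappa^{2L}2^{-\kappa}\le1/(2\kappa_0^2)\quad\text{for all }\kappa\ge\kappa_0. \tag{4.4}$$

Such a $c$ exists because (4.1) is $O(\kappa_0d^4\log^2\kappa_0)$, the left side of (4.2) is $O(d^2\log\kappa_0)$, and $L=O(d)$.

Both procedures below have an integer parameter $\kappa\ge\kappa_0$. They are called with a polytope $K\subset K_0$ and a *level* $l\in\{0,\dots,L\}$. A call either *succeeds*, returning a certificate for $K$, or *fails*. The following rules apply to both.

1. If $K$ is empty, the call succeeds.

2. If $l=0$ or $K$ is a point, find $(x,u)\in K$ with least $u$ and evaluate $\varphi$ at $x$, obtaining $h$. If $h(x)\le u$, return $\{(x',u'):u'<u\}$. Otherwise, if all points of $K$ violate $h$, return the halfspace of $h$. In the remaining case the call fails, and its *record* is the one-entry list $(h)$. A call on a point thus always succeeds.

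3. The *children* of a call of level $l\ge1$ are the failed calls of level $l-1$ that it makes directly. The call fails as soon as it has $\kappa$ children. Its record is then the concatenation of their records. Records serve only the analysis and are not stored.

4. A failed call returns $L$ *samples*, each a list of $r$ cuts. At level 0, all entries equal $h$. Under rule 3, each entry of each sample is copied from the same position of the same sample of a uniformly chosen child. These choices are independent. They are drawn at the start of the call, so the copying is done as the children return.

PROCEDURE COVER$(K,l)$. Here $\kappa=\kappa_0$, and $K$ is the convex hull of at most $\nu$ given points.

STEP 0. Put $R=\emptyset$.

STEP 1. Let $C$ be the set of points of $K$ that satisfy all cuts in $R$. Put $\mathcal S=\emptyset$.

STEP 2. If no point of $C$ lies in all halfspaces of $\mathcal S$, return a certificate by Lemma 4.2(a). Otherwise give each vertex of $C$ the weight $2^t$, where $t$ is the number of halfspaces of $\mathcal S$ that contain it. Choose a net $V$ of these vertices and call COVER$(\operatorname{conv}V,l-1)$.

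STEP 3. If that call succeeds, append its certificate to $\mathcal S$ and go to Step 2. Otherwise, unless rule 3 applies, add its $l$-th sample to $R$ and go to Step 1.

COVER keeps the samples of all its children, so its parameter cannot be allowed to grow with $M$. The second procedure keeps only one sample at a time. It pays for this by solving problems of lower dimension.

PROCEDURE NARROW$(K,l)$. Here $K$ has at most $d+2$ facets.

STEP 0. Put $\Delta=K$ and $\mathcal S=\emptyset$. Throughout, $Q$ denotes the intersection of the halfspaces in $\mathcal S$.

STEP 1. Call NARROW$(\Delta,l-1)$. If it succeeds, append its certificate to $\mathcal S$ and go to Step 3. Otherwise, unless rule 3 applies, append the halfspaces of its $l$-th sample to $\mathcal S$. Let $C$ be the set of points of $\Delta$ that satisfy this sample. If $C$ is empty, go to Step 3.

STEP 2. Apply Lemma 4.3 to $C$. For each hyperplane $\Pi$ named, call NARROW$(\Delta\cap\Pi,l)$. If that call fails, fail with its record and its samples. Otherwise append its certificate $E$ to $\mathcal S$. The convex set $\Delta\cap E$ misses $\Pi$; report a side that contains it. When the simplex has been produced, make it the new $\Delta$.

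STEP 3. If $K\cap Q=\emptyset$, return a certificate by Lemma 4.2(a). Otherwise replace $\mathcal S$ by the short list of Lemma 4.2(b) and go to Step 1.

The inclusions $K\cap Q\subset\Delta\subset K$ hold throughout NARROW. In particular, $K\cap Q$ is empty whenever Step 1 passes directly to Step 3. Each section $\Delta\cap\Pi$ has smaller dimension than $\Delta$ and at most $d+2$ facets, so the recursion is well defined.

By induction, in either procedure the record of a failed call on $(K,l)$ has $\kappa^l$ entries, and each entry is violated at some point of $K$.

A *stage* is one call COVER$(K_0,l)$ with $1\le l\le L$, or one call NARROW$(K_0,l)$ with $l=L$. Its *size* is $m=\kappa^l$.

LEMMA 4.4. *A stage of size $m$ comprises at most $m^2$ calls, and hence at most $m^2$ evaluations. It can be carried out with $O(d^{14})$ stored numbers.*

Proof. (i) Consider COVER. A vertex of $C$ lies in the relative interior of a face of $K$, of dimension $j$ say. It is determined by $j+1$ of the given points spanning that face and by $j$ cuts of $R$. So $C$ has $n_C\le(\nu+\kappa_0r)^{2d+1}$ vertices.

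Each certificate appended to $\mathcal S$ misses the current net. It therefore multiplies the total weight by at most $1+1/(2d+2)$.

Suppose that some point of $C$ lies in all $t$ halfspaces of $\mathcal S$. Write it as a convex combination of at most $d+1$ vertices. Each of the halfspaces contains one of these vertices. Hence

$$2^{t/(d+1)}\le n_C\exp\big(t/(2d+2)\big),$$

and $t\le6(d+1)\ln n_C$. By (4.2), at most $\kappa_0-1$ calls are made between visits to Step 1. There are at most $\kappa_0$ such visits. By induction, a call of level $l$ comprises at most $\kappa_0^{2l}$ calls, itself included.

(ii) Consider NARROW, and put $t=d(r+d+2)$. A call makes at most $\kappa$ calls of the next lower level. It also makes at most $\kappa t$ calls of the same level and lower dimension. By induction it comprises at most $(3\kappa)^l(3\kappa t)^{\dim K}$ calls. By (4.3) and $\kappa\ge3^6$, this is at most

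$$3^{6d}\kappa^{L+5d}\le\kappa^{2L}.$$

(iii) At most $L+d+1$ calls are active at once. Each keeps $O(\kappa_0^4)$ points, affine functions and counters, whatever the value of $\kappa$. This makes $O(d^2\kappa_0^4)=O(d^{14})$ numbers.

The auxiliary computations use no evaluations and fit in this space when done by enumeration. Linear programs are solved by running through their bases. The vertices of $C$ are generated as in (i) whenever needed, and repetitions are detected by generating them again. A net is found by running through $\nu$-tuples of vertices.

To test such a tuple, note that a set of vertices is cut off by a halfspace exactly when some affine function is at most $-1$ on it and at least $1$ on the other vertices. Such a function is obtained by solving at most $d+1$ of these conditions as equations. So these sets and their weights can also be generated one at a time. ■

LEMMA 4.5. *A stage of size $m>2M$ fails with probability at most $1/(2\kappa_0^2)$.*

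Proof. (i) Call a child of a call of level $l$ *good* if every point that satisfies its $l$-th sample violates at most the fraction $\varepsilon$ of the entries of its record.

While the child runs, only samples numbered below $l$ are inspected. The random choices that form its $l$-th sample influence nothing until it returns, so we may regard them as made at that moment. Given the preceding run, this sample then consists of $r$ independent uniform entries of the record. By (4.1), the child is bad with conditional probability at most $2^{-8L}$.

The probability that a given call has more than $\sigma\kappa$ bad children is thus at most

$$2^\kappa\,2^{-8L\sigma\kappa}=2^{-\kappa}.$$

Number the calls of the stage in the order in which they start. By Lemma 4.4 and (4.4), except with probability at most $1/(2\kappa_0^2)$, no call has more than $\sigma\kappa$ bad children. Assume this from now on.

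(ii) We claim that the record of a failed call of level $l$ contains at least $(1-2l\sigma)\kappa^l$ distinct cuts. We use induction on the order in which calls end. The claim is clear at level 0. It is inherited when NARROW fails at Step 2. There remains a call with $\kappa$ children.

Fix a good child. The polytopes of all later children lie in the convex hull of at most $\kappa_0\nu$ points that satisfy its $l$-th sample. In COVER, take the points of the nets that define those children. In NARROW, take the vertices of the simplex produced just after this child.

A cut in the record of a later child is violated somewhere in that convex hull, and hence at one of these points. Therefore at most

$$\kappa_0\nu\varepsilon\,\kappa^{l-1}=\sigma\kappa^{l-1}$$

entries of the good child's record occur in later records. By the induction hypothesis, its record has at least $(1-(2l-1)\sigma)\kappa^{l-1}$ distinct cuts that do not occur later.

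These sets of cuts are disjoint for different children, and at least $(1-\sigma)\kappa$ children are good. Their union has at least $(1-2l\sigma)\kappa^l$ members, as claimed.

(iii) Since $2L\sigma=1/2$, failure of the stage would give at least $m/2>M$ distinct members of $G$. This is impossible. ■

Proof of Theorem 4.1. Run COVER$(K_0,l)$ for $l=1,\dots,L$. Then, starting from $\kappa=\kappa_0$, repeatedly replace $\kappa$ by $\lceil(1+1/L)\kappa\rceil$ and run NARROW$(K_0,L)$. At the first success, return the best point found. The certificate for $K_0$ shows that it is optimal, and Lemma 4.4 bounds the storage.

The first stage has size $\kappa_0$. The ratio of consecutive sizes lies between 2 and $\kappa_0$, because

$$2\le(1+1/L)^L\le(1+2/L)^L<8.$$

The stages of size at most $2M$ therefore use $O(M^2)$ evaluations in all. The next stage has size at most $2\kappa_0M$. From then on, the bound $m^2$ grows by a factor of at most $\kappa_0^2$ per stage. By Lemma 4.5, the conditional probability of going on is at most $1/(2\kappa_0^2)$. The expected total is $O(\kappa_0^2M^2)=O(d^6M^2)$. ■

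## 5. Conclusions

Under (A1) and (A2), exact decomposition can combine storage that depends only on the number of linking variables with an expected number of block solves polynomial in $N$ and $M$. Discarding cuts thus need not cause an exponential increase in the number of block solves, and the coordinator need not keep anything for each individual block.

The result concerns block solves and stored numbers, and does not yield a practical code. The exponents are large, the enumerations in Section 4 take time exponential in a polynomial of $N$, and no bound on bit lengths is claimed. We leave open whether the same guarantees can be obtained deterministically, with polynomial arithmetic work, or with $O(N^2)$ stored numbers. The last two questions depend only on the subproblem of Section 4, since the rest of Algorithm 2.1 already meets both requirements.
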